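# Panel Local Projection without Nickell Bias: How Many Periods It Takes When Every Country Is Its Own Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remedies for the Nickell bias in panel local projection typically need a long panel or coefficients that are common across countries. This paper determines what can be learned with neither. Each country follows its own time-homogeneous Markov chain on $K$ observed states, such as combinations of a crisis dummy and a growth regime. Transition probabilities, outcome distributions and initial conditions differ arbitrarily across countries, and outcomes feed back into later crises through the state. For $K\ge3$ and positive transition probabilities, we prove that a positively weighted average of the country-specific responses at horizon $h$ is identified if and only if each country is observed for at least $2K+h-3$ transitions. For the permanent effect, which sums the responses over all future horizons, the threshold is $3K-4$. Below the threshold, even the sign of a response shared by all countries can be unidentified. At or above it, we give an explicit estimator. With independent countries, bounded outcomes and nondegeneracy conditions, its $t$-statistic is asymptotically standard normal as $N\to\infty$, with no restriction on $N/T$.

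## 1 Introduction

Do economies recover the output they lose in a financial crisis? Cerra and Saxena (2008) argued that they largely do not. Much of the later evidence comes from Jordà's (2005) local projection (LP), estimated on country panels with fixed effects (FE). Mei, Sheng and Shi (2023) show that these regressions carry a Nickell (1981) bias even without a lagged dependent variable, because the LP error contains future crises. Their split-panel jackknife restores valid inference in a linear model with common coefficients, provided that $T\to\infty$ and $N/T^3\to0$.

Countries, however, differ in more than an intercept. They differ in how often they have crises, in how a recession changes that risk, and in how quickly they recover. When all of these differences are unrestricted and $T$ is fixed, it is not clear that the data reveal even the sign of the response. The permanent effect seems harder still, since it involves horizons beyond the end of the sample.

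We settle this question for panels whose dynamics pass through a finite observed state. Let $s_{i,t}$ take $K$ values and record a crisis indicator together with discrete controls. Let $y_{i,t}$ be a real outcome, such as output growth. Each country has its own time-invariant law for $(s_{i,t},y_{i,t})$ given $s_{i,t-1}$, indexed by a type $\alpha_i$. If states $a$ and $b$ differ only in the crisis indicator, the response of country $i$ is

$$
\beta_i^{(h)}=\mathbb E[y_{i,t+h}\mid s_{i,t}=a,\alpha_i]-\mathbb E[y_{i,t+h}\mid s_{i,t}=b,\alpha_i].\tag{1}
$$

This is the coefficient of a saturated LP for that country alone.

Suppose that $K\ge3$ and all transitions have positive probability. Our main result is that a positively weighted average of the $\beta_i^{(h)}$ is identified throughout the model exactly when

$$
T\ge 2K+h-3 .
$$

For the permanent effect $\sum_{h\ge1}\beta_i^{(h)}$, and for its discounted version, the exact condition is

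$$
T\ge 3K-4 .
$$

With a crisis dummy and a recession dummy, nine observations per country therefore identify a weighted average of permanent effects.

Sufficiency is constructive. We give an exactly centered moment condition, so no Nickell bias of any order remains. Necessity applies to every estimator. In a shorter panel, the same distribution of the data can arise when crises hurt every country and when they help every country.

**Literature Review and Contributions.** Bias corrections for dynamic panels and LP include Dhaene and Jochmans (2015), Herbst and Johannsen (2024), and Liao, Mei and Shi (2024). They rest on large-$T$ approximations. Wang and Xu (2026) also use long panels to combine latent confounders with feedback. The fixed-$T$ moments of Arellano and Bond (1991) assume common slopes, and Marx, Tamer and Tang (2024) study such methods under heterogeneous effects.

For short panels with both heterogeneous effects and feedback, the leading results are negative. Chamberlain (2022) shows that mean coefficients need not be identified. Imai and Kim (2019) describe a trade-off between adjusting for unit effects and allowing causal dynamics. Bonhomme, Dano and Graham (2023) find identification failures in binary choice. Bonhomme (2025) reviews two reactions: bounding the average effect, and looking for other averages that are identified. We follow the second, and require positive weights, as Kolesár and Plagborg-Møller (2025) do for time series LP. Our positive result is compatible with Chamberlain's because the feedback rule here, although specific to each unit, is Markov and constant over time.

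The closest model is that of Browning and Carro (2014), who study binary Markov chains with unrestricted heterogeneity. Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023) identify mixtures with finitely many types. Aguirregabiria and Carro (2021) identify impulse responses in dynamic logit models with common slopes, and Dano, Honoré and Weidner (2026) construct moment conditions for dynamic multinomial logit. Chernozhukov et al. (2013) bound average effects in nonseparable panels. We use no link function, common parameter or bound on the number of types. To our knowledge, point identification in this generality and the exact thresholds are new.

The proofs draw on classical tools: the matrix-tree theorem (Chaiken, 1982), sufficiency of transition counts (Whittle, 1955; Diaconis and Freedman, 1980), and Doob's transform. The separation of trees from cycles in our construction was suggested by Wilson's (1996) algorithm.

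**Organization.** Section 2 begins with a two-state prototype and then states the general results. Section 3 translates the thresholds into sample lengths, and Section 4 concludes. Appendix A contains the proofs and Appendix B the extensions.

## 2 Models and Theory

We observe $s_{i,0}$ and $(s_{i,t},y_{i,t})_{t=1}^T$ for $i\in[N]$, where $[n]=\{1,\dots,n\}$. Thus $T$ counts transitions. Write

$$
P_{i,jk}=\Pr(s_{i,t}=k\mid s_{i,t-1}=j,\alpha_i),\qquad
m_{i,jk}=\mathbb E[y_{i,t}\mid s_{i,t-1}=j,\ s_{i,t}=k,\ \alpha_i].
$$

We drop $i$ when discussing a single unit. The vector $\mathbf 1$ consists of ones, and $\mathbf e_j$ is the $j$th unit vector.

### 2.1 Nickell Bias in a Two-State Prototype

Let the state be a crisis dummy $x_{i,t}$ that follows a country-specific Markov chain, with $a$ denoting crisis and $b$ calm. Take $T=2$ and $x_{i,0}=0$. Let $p_i=P_{i,ba}$ be the crisis probability and $\beta_i^{(0)}=m_{i,ba}-m_{i,bb}$ the impact effect.

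The FE slope of $y_{i,t+1}$ on $x_{i,t}$ converges to $\mathbb E[x_{i,1}\Delta y_{i,2}]/\mathbb E[x_{i,1}]$. Direct calculation gives

$$
\mathbb E[x_{i,1}\Delta y_{i,2}\mid\alpha_i]=p_i\beta_i^{(1)}-p_i(1-p_i)\beta_i^{(0)} .
$$

The last term is the intrinsic Nickell bias of Mei, Sheng and Shi (2023). It can be recovered from histories in which the crisis arrives one period later, because

$$
\mathbb E[(1-x_{i,1})x_{i,2}\Delta y_{i,2}\mid\alpha_i]=p_i(1-p_i)\beta_i^{(0)} .
$$

Adding the two displays yields

$$
\frac{\mathbb E[\max(x_{i,1},x_{i,2})\,\Delta y_{i,2}]}{\mathbb E[x_{i,1}]}
=\frac{\mathbb E[p_i\beta_i^{(1)}]}{\mathbb E[p_i]} .\tag{2}
$$

The weight $p_i$ can be written in two ways: as the move $P_{ba}$, and as $1-P_{bb}$, which involves only a loop. The general construction uses a weight that can be written in $K$ ways.

### 2.2 Main Model

**Assumption 1.**

(a) Units are i.i.d. The joint distribution of $(\alpha_i,s_{i,0})$ is unrestricted, and $s_{i,t}\in[K]$ with $K\ge2$.

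(b) Given $\alpha_i$ and the history through $t-1$, the law of $(s_{i,t},y_{i,t})$ depends only on $(\alpha_i,s_{i,t-1})$ and is the same for all $t$.

(c) Each $P_i$ is irreducible, and $\mathbb E[\,|y_{i,t}|\mid\alpha_i,s_{i,t-1},s_{i,t}]\le C$.

Under Assumption 1, the vector of state dummies follows a VAR(1) in which every coefficient is unit-specific. The outcome may be continuous, and the state may contain a discretized version of it. The substantive restrictions are that the past matters only through the state and that each unit's law is stable over time. As usual, (1) is a causal effect if the crisis is as good as randomly assigned given the unit and the controls (Rambachan and Shephard, 2021).

Fix distinct states $a$ and $b$, and let $R=(P_{jk}m_{jk})$. Then $\beta^{(h)}=(\mathbf e_a-\mathbf e_b)'P^{h-1}R\mathbf 1$. We study targets $\beta=\sum_{h\ge1}\omega_h\beta^{(h)}$ of two kinds, each with an associated integer $d$.

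* **(F) Finite horizon.** The $\omega_h$ are nonnegative, $\omega_H>0$, and $\omega_h=0$ for $h>H$. This covers a single response and a cumulative response. Set $d=H$.
* **(L) Long run.** Here $\omega_h=\delta^{h-1}$ with $\delta\in(0,1]$. The case $\delta=1$ is the permanent effect. It is defined as the limit $\delta\uparrow1$, which equals the ordinary sum for aperiodic chains. Set $d=K-1$.

Both targets are ratios of polynomials:

$$
\beta=\frac{g(P,m)}{\kappa(P)},\qquad g(P,m)=\sum_{j,k}\ell_j(P)P_{jk}m_{jk}.\tag{3}
$$

In case (F), $\kappa=1$ and $\ell'=(\mathbf e_a-\mathbf e_b)'\omega(P)$, where $\omega(P)=\sum_h\omega_hP^{h-1}$. In case (L), let $G$ be $I-\delta P$ with column $b$ replaced by $\mathbf 1$. Then $\kappa=\det G>0$, and $\ell'$ is row $a$ of the adjugate of $G$ (Appendix A.1).

### 2.3 Spanning-Tree Estimator

A *walk* $\gamma=(j_0,\dots,j_n)$ has length $n\ge0$ and probability $P[\gamma]=\prod_{t=1}^nP_{j_{t-1}j_t}$. A unit's history gives an unbiased estimator of $P[\gamma]$ whenever $\gamma$ starts at $s_0$ and has length at most $T$.

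To compare $a$ with $b$, the unit must visit both. But its chance of reaching $b$ in time depends on what happened after $a$, so a simple comparison selects on the outcome.

To undo this selection, let $\tau_k(P)$ be the determinant of $I-P$ with row and column $k$ deleted. By the matrix-tree theorem, $\tau_k$ is the sum, over spanning trees directed toward $k$, of the product of the entries of $P$ along the tree. It is positive when $P$ is irreducible. Since the rows of $I-P$ sum to zero,

$$
\operatorname{adj}(I-P)_{jk}=\tau_k(P)\qquad\text{for every }j.\tag{4}
$$

The left side expands into walks from $j$ to $k$, multiplied by cycles. The right side does not depend on $j$. A signed combination of histories can therefore carry the unit to $k$ with the same total weight from every starting point.

A *skeleton* is a pair of walks that together visit all states. The first, $\gamma_1$, runs from $s_0$ to one of $a$ and $b$. The second, $\gamma_2$, runs from some state $r$ to the other. Let $L$ be their total length. We can always take $L=K-2$, by letting the two walks partition the states. Fix a skeleton for each value of $s_0$, and define

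$$
w_i=P_i[\gamma_1]\,P_i[\gamma_2]\,\tau_r(P_i)\,\kappa(P_i).\tag{5}
$$

Lemma 2 constructs known coefficients such that

$$
w=\sum_\gamma c_\gamma P[\gamma],\qquad
\frac{w}{\kappa}\,\ell_jP_{jk}=\sum_\gamma c_\gamma^{jk}P[\gamma].\tag{6}
$$

The sums run over walks from $s_0$ of length at most $L+K-1+d$. Every walk in the second sum contains the transition $j\to k$.

Consider all state sequences with the same initial state and transition counts as unit $i$. Let $\widehat p_{i,\gamma}$ be the fraction of them that begin with $\gamma$. Let $\bar y_{i,jk}$ be the unit's mean outcome over its $j\to k$ transitions, or zero if there are none. Define

$$
V_i=\sum_\gamma c_\gamma\widehat p_{i,\gamma},\qquad
U_i=\sum_{j,k}\bar y_{i,jk}\sum_\gamma c^{jk}_\gamma\widehat p_{i,\gamma},\qquad
\widehat\beta=\frac{\sum_iU_i}{\sum_iV_i}.
$$

**Theorem 1.** *Suppose Assumption 1 holds, the target is of kind (F) or (L), and $T\ge L+K-1+d$. Then*

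$$
\mathbb E[U_i\mid\alpha_i,s_{i,0}]=w_i\beta_i,\qquad \mathbb E[V_i\mid\alpha_i,s_{i,0}]=w_i\ge0 .
$$

*In particular, suppose all transition probabilities are positive, $L=K-2$, and*

$$
T\ge T^*:=2K-3+d .
$$

*Then every $w_i$ is strictly positive, and*

$$
\beta_w:=\frac{\mathbb E[w_i\beta_i]}{\mathbb E[w_i]}=\frac{\mathbb E[U_i]}{\mathbb E[V_i]}
$$

*is point identified.*

**Remark 1.** If the response is common across units, then $\beta_w$ equals it, however much the units differ otherwise. If the responses share a sign, $\beta_w$ has that sign. The weights do not involve the outcome means.

### 2.4 Minimal Length of the Panel

The construction spends $K-2$ periods on the skeleton, $K-1$ on the tree and $d$ on the response. The next theorem shows that no method can save a period.

**Theorem 2.** *Let $K\ge3$, let the target be of kind (F) or (L), and let $T<T^*$. For each initial state $s_0$, there are a distribution $\bar\Gamma$ of the data and a number $\varepsilon_0>0$ with the following property. For every $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$, some population satisfying Assumption 1 generates $\bar\Gamma$ and has $\beta_i=\varepsilon$ for all units. These populations have finitely many types, positive transition probabilities and binary outcomes.*

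Below $T^*$, then, no positively weighted average is identified throughout the model. A test that controls size under the hypothesis $\beta_i\equiv0$ has power no greater than its level against these alternatives, for every $N$.

**Remark 2.** Theorem 2 concerns the model as a whole, and particular populations may be identified sooner. The failure is not a knife-edge: the proof applies to every distribution in the binary-outcome model that is close to $\bar\Gamma$.

**Remark 3.** Because $T^*$ grows with $K$, no fixed panel length suffices for all finite state spaces. Weights cannot be avoided either. For $K\ge3$, the unweighted mean is not identified at any $T$, although the weights can be made to approach one geometrically as $T$ grows (Proposition B2).

### 2.5 Inference

**Assumption 2.** The population does not change with $(N,T)$. For constants $\eta,C>0$, we have $P_{i,jk}\ge\eta$, $|y_{i,t}|\le C$ and $\operatorname{var}(y_{i,t}\mid\alpha_i,s_{i,t-1},s_{i,t})\ge\eta$. In addition, $\Pr(\ell(P_i)\ne0)>0$.

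**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $K$, the target and skeletons of length $K-2$. Let*

$$
\widehat s=\Big(\sum_i(U_i-\widehat\beta V_i)^2\Big)^{1/2}\Big/\sum_iV_i .
$$

*(a) As $N\to\infty$ along any sequence $T\ge T^*$, bounded or not,*

$$
(\widehat\beta-\beta_w)/\widehat s\ \xrightarrow{d}\ \mathcal N(0,1).
$$

*The estimation error is $O_p(N^{-1/2})$. It is $O_p((NT)^{-1/2})$ when the response is common.*

*(b) As $T\to\infty$, $U_i/V_i$ differs by $O_p(1/T)$ from the estimator that inserts unit $i$'s empirical transition frequencies and outcome means into (3).*

Part (a) needs no condition such as $N/T^3\to0$, because the estimating equation is exactly centered. Part (b) shows that, unit by unit, exact centering has no first-order cost in long panels.

## 3 Implications for Panels of Financial Crises

The table reports the minimal number of transitions per country.

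| State variables | $K$ | $h=1$ | $h=10$ | Permanent effect |
|---|---|---|---|---|
| Crisis, recession | 4 | 6 | 15 | 8 |
| Crisis, three growth regimes | 6 | 10 | 19 | 14 |
| Crisis, recession, credit boom | 8 | 14 | 23 | 20 |
| Crisis, three growth regimes, credit boom | 12 | 22 | 31 | 32 |

Each additional horizon costs one period, and each additional state costs two. The permanent effect needs as many periods as the response at horizon $K-1$, and fewer than the response at any longer horizon.

Among the applications in Mei, Sheng and Shi (2023), the gap between FE and the jackknife is largest in the currency crisis panel, which has $T=35$. That length suffices for the ten-year response with up to 14 states, and for the permanent effect with up to 13.

These counts concern identification. Precision may be poor when some transitions are rare or $N$ is small, and the number of terms in (6) grows quickly with $K$. We report no new empirical estimates.

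## 4 Conclusion

When each unit follows a stable finite-state law with positive transitions, unrestricted heterogeneity and feedback can be handled together in a panel of fixed length. A positively weighted impulse response, including the permanent effect, then satisfies an exact moment condition. For $K\ge3$, the required number of transitions is exactly $2K-3+d$. Continuous states, common time shocks and the variance-minimizing choice of weights are not treated here.

## References

Aguirregabiria, V. and J. M. Carro (2021). Identification of average marginal effects in fixed effects dynamic discrete choice models. arXiv:2107.06141.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data. *Review of Economic Studies* 58.

Billingsley, P. (1961). Statistical methods in Markov chains. *Annals of Mathematical Statistics* 32.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

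Bonhomme, S., K. Dano and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

Browning, M. and J. M. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics* 178.

Cerra, V. and S. C. Saxena (2008). Growth dynamics: The myth of economic recovery. *American Economic Review* 98.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods* 3.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Dano, K., B. E. Honoré and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

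Diaconis, P. and D. Freedman (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8.

Herbst, E. P. and B. K. Johannsen (2024). Bias in local projections. *Journal of Econometrics* 240.

Higgins, A. and K. Jochmans (2023). Identification of mixtures of dynamic discrete choices. *Journal of Econometrics* 237.

Imai, K. and I. S. Kim (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *American Journal of Political Science* 63.

Jordà, Ò. (2005). Estimation and inference of impulse responses by local projections. *American Economic Review* 95.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Kolesár, M. and M. Plagborg-Møller (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. *Journal of Business & Economic Statistics* 43.

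Liao, C., Z. Mei and Z. Shi (2024). Nickell meets Stambaugh: A tale of two biases in panel predictive regressions. arXiv:2410.09825.

Marx, P., E. Tamer and X. Tang (2024). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060.

Mei, Z., L. Sheng and Z. Shi (2023). Nickell bias in panel local projection: Financial crises are worse than you think. arXiv:2302.13455.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Rambachan, A. and N. Shephard (2021). When do common time series estimands have nonparametric causal meaning? Working paper.

Wang, Y. and Y. Xu (2026). Design-robust estimators for causal panel analysis. arXiv:2612.19704.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B* 17.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *Proceedings of the 28th ACM Symposium on Theory of Computing*.

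## Appendix A. Technical Appendix

### A.1 Derivation of Eq. (3)

Case (F) is immediate. In case (L), first take $\delta<1$ and put $v=(I-\delta P)^{-1}R\mathbf 1$, so that $\beta=v_a-v_b$. Define $\tilde v_j=v_j-v_b$ for $j\ne b$, and $\tilde v_b=(1-\delta)v_b$. Then $G\tilde v=R\mathbf 1$.

Adding the other columns of $I-\delta P$ to column $b$ produces $(1-\delta)\mathbf 1$. Hence

$$
\kappa=\frac{\det(I-\delta P)}{1-\delta}=\prod_\lambda(1-\delta\lambda),
$$

where $\lambda$ runs over the $K-1$ eigenvalues of $P$ that remain after removing one unit eigenvalue. For irreducible $P$, they satisfy $|\lambda|\le1$ and $\lambda\ne1$. The product is therefore positive for all $\delta\in(0,1]$. Cramer's rule for $\tilde v_a$ gives (3), and the case $\delta=1$ follows by continuity.

### A.2 Proof of Theorem 1

**Lemma 1.** *Delete from $I-\delta P$ a set $J$ of rows and a set $J'$ of columns, both of size $n$. The resulting minor is a linear combination of monomials of degree at most $K-n$. Each is a product of cycles and of $n$ walks, possibly of length zero, that match the starting points $J'$ with the end points $J$.*

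*Proof.* A term of the Leibniz expansion corresponds to a bijection $\pi:[K]\setminus J\to[K]\setminus J'$. Start at an element of $J'$ and apply $\pi$ until $J$ is reached. This gives $n$ disjoint walks, and $\pi$ permutes the remaining states in cycles. A fixed point contributes $1-\delta P_{jj}$. Every other $j$ contributes $-\delta P_{j\pi(j)}$. ∎

Call a monomial *admissible* if it is the product of a walk from $a$, a walk from $b$, and any number of closed walks. Walks of length zero are allowed.

**Lemma 2.** *If $f$ is admissible, then $P[\gamma_1]P[\gamma_2]\tau_rf$ equals, on matrices with unit row sums, a linear combination of probabilities of walks from $s_0$. Each walk contains the transitions of $f$ and has length at most $L+K-1+\deg f$. Consequently (6) holds.*

*Proof.* By symmetry, suppose that $\gamma_1$ ends at $a$. Let the walk of $f$ that starts at $a$ end at $j$. Use (4) to replace $\tau_r$ by $\operatorname{adj}(I-P)_{jr}$. By Lemma 1, each monomial of this entry is a walk from $j$ to $r$ times cycles, and has degree at most $K-1$. Concatenate the pieces in the order

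$$
s_0\xrightarrow{\ \gamma_1\ }a\xrightarrow{\ f\ }j\xrightarrow{\ \operatorname{adj}\ }r\xrightarrow{\ \gamma_2\ }b\xrightarrow{\ f\ }\cdot
$$

The resulting walk visits every state. Each remaining closed walk can therefore be inserted at a visit to its starting point. This proves the first two claims.

For (6), it suffices to show that $\kappa$ and $\ell_jP_{jk}$ are combinations of admissible monomials of degree at most $d$. In case (F), this is clear from the definition of $\ell$.

In case (L), expand along the column of ones. Then $\kappa$ is a signed sum of minors of $I-\delta P$ with column $b$ deleted, and Lemma 1 applies with $n=1$. Similarly, $\ell_j$ is a signed sum of minors with columns $\{a,b\}$ and rows $\{j,l\}$ deleted. Their monomials have degree at most $K-2$ and contain walks from $a$ and from $b$, one of which ends at $j$. The factor $P_{jk}$ extends that walk by one step. ∎

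*Proof of Theorem 1.* Condition on $(\alpha,s_0)$. State sequences with equal transition counts are equally likely. Thus $\widehat p_\gamma$ is the conditional probability, given the counts, that the sequence begins with $\gamma$. Its mean is $P[\gamma]$, and (6) gives $\mathbb E V=w$.

By Assumption 1(b), given the whole state sequence, the outcomes are independent with means $m_{s_{t-1}s_t}$. So $\bar y_{jk}$ has conditional mean $m_{jk}$ whenever $j\to k$ occurs. If it does not occur, then $\widehat p_\gamma=0$ for every $\gamma$ that contains it. Therefore

$$
\mathbb E U=\sum_{j,k}m_{jk}\sum_\gamma c^{jk}_\gamma P[\gamma]=\frac{w}{\kappa}\,g=w\beta .
$$

The claims about the sign of $w$ follow from (5). ∎

### A.3 Proof of Theorem 2

We show that a statistic whose mean is zero whenever $\beta=0$ must have a mean that is identically zero or of degree at least $T^*$ in $P$.

Let $\mathcal A$ be the affine space of real $K\times K$ matrices with unit row sums, with the off-diagonal entries as coordinates. Negative entries are allowed. For $P\in\mathcal A$,

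$$
Pv=v\iff\sum_{l\ne j}P_{jl}(v_l-v_j)=0\ \text{ for all }j.\tag{A1}
$$

Let $\Theta$ be the open set of $\theta=(P,m)$ with $P\in\mathcal A$ positive and $m\in(0,1)^{K\times K}$. Given the states, let $y_t$ be Bernoulli with mean $m_{s_{t-1}s_t}$. Write $\Gamma(\theta)$ for the vector of probabilities of all possible histories from $s_0$, and $\mathcal F_T$ for the linear span of its coordinates. Every $F\in\mathcal F_T$ has the form

$$
F(P,m)=\sum_\gamma P[\gamma]\,\varphi_\gamma(m),\tag{A2}
$$

where $\gamma$ runs over walks of length $T$ from $s_0$ and each $\varphi_\gamma$ is a polynomial. Formula (A2) extends $F$ to a polynomial on $\mathcal A\times\mathbb R^{K\times K}$, of degree at most $T$ in $P$.

Let $\Theta_0=\{\theta\in\Theta:g=0,\ \ell(P)\ne0\}$. This set is nonempty, because $\ell'\mathbf 1=0$ and so $g=0$ for constant $m$.

**Lemma 3.** *Let $q=\sum_jc_j(x)u_j$, where the polynomials $c_j$ have no nonconstant common factor. Suppose that $q(x^*,u^*)=0$ and $c(x^*)\ne0$. If a polynomial $f$ vanishes at all real zeros of $q$ near $(x^*,u^*)$, then $q$ divides $f$.*

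*Proof.* In any factorization of $q$, one factor is free of $u$ and divides every $c_j$. So $q$ is irreducible. Say $c_1(x^*)\ne0$. Division in $u_1$ gives $c_1^\nu f=f_1q+f_2$, with $f_2$ free of $u_1$. Near $(x^*,u^*)$ we can solve $q=0$ for $u_1$. Hence $f_2$ vanishes on an open set and is zero. Since $q$ does not divide $c_1$, it divides $f$. ∎

**Lemma 4.** *For $K\ge3$, the polynomials $\ell_jP_{jk}$ have no nonconstant common factor on $\mathcal A$, and $g$ has degree exactly $d$ in $P$.*

*Proof.* A common factor divides $\sum_k\ell_jP_{jk}=\ell_j$, so it is enough to consider $\ell$.

Let $X$ be the space of row vectors with zero sum, and let $B$ be the map $x\mapsto xP$ on $X$. The affine map $P\mapsto B$ is onto the linear maps of $X$. We may therefore use the entries of $B$ as part of a coordinate system on $\mathcal A$. With $\Delta=(\mathbf e_a-\mathbf e_b)'$,

$$
\ell'=\Delta\,\omega(B)\ \text{ in case (F)},\qquad \ell'=\Delta\operatorname{adj}(I-\delta B)\ \text{ in case (L)}.
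$$

The second identity follows from Appendix A.1 for $\delta<1$ and positive $P$, and hence holds as a polynomial identity. The top-degree parts are nonzero multiples of $\Delta B^{H-1}$ and $\Delta\operatorname{adj}(B)$.

Choose a basis of $X$ in which $\Delta=(1,\dots,1)$. At $B=\operatorname{diag}(\lambda_1,\dots,\lambda_{K-1})$, these top-degree parts have coordinates $\lambda_j^{H-1}$ and $\prod_{l\ne j}\lambda_l$, respectively. Since $K-1\ge2$, neither list has a nonconstant common factor.

A nonconstant common factor of $\ell$ would depend on $B$ alone. Its top-degree part, restricted to diagonal $B$, would be a homogeneous common factor of positive degree of the relevant list. This is a contradiction.

Finally, $g$ has degree at most $d$. Taking $m_{jk}=\mu_k$ gives $g=(\ell'B)\mu$. Its top-degree part is a nonzero multiple of $\Delta B^H\mu$ or of $\det(B)\Delta\mu$, which has degree $d$. ∎

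**Lemma 5.** *Let $K\ge3$ and let $T$ be arbitrary. If $F\in\mathcal F_T$ vanishes on $\Theta_0$, then $F=Wg$ for a polynomial $W$. Moreover, $W(P,\cdot)=0$ in each of the following cases:*

*(i) $Pv=v$ for some nonconstant $v$;*

*(ii) for some $k\ne s_0$, $P_{jk}=0$ for all $j\ne k$.*

*Proof.* Lemmas 3 and 4 give $F=Wg$. In particular, $F$ vanishes at every real zero of $g$, including those outside $\Theta$.

*Part (i).* First let $v$ have distinct entries. Put $\mathcal H=\operatorname{span}(\mathbf 1,v)$ and $\mathcal A_v=\{P\in\mathcal A:Pv=v\}$. For $P\in\mathcal A_v$ and $z\in\mathcal H$ with no zero entry, the Doob transform

$$
P_z=\operatorname{diag}(z)^{-1}P\operatorname{diag}(z)
$$

belongs to $\mathcal A$. Products along a walk telescope, so $P_z[\gamma]=P[\gamma]\,z_{\operatorname{end}(\gamma)}/z_{s_0}$. By (A2),

$$
z_{s_0}F(P_z,m)=\Lambda(z)\tag{A3}
$$

for a *linear* form $\Lambda$ on $\mathcal H$ that depends on $(P,m)$.

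The response instead gives a *quadratic* form:

$$
z_az_b\,g(P_z,m)=\Psi_P(Rz,z),\tag{A4}
$$

where $\Psi_P$ is bilinear and alternating. In case (F),

$$
\Psi_P(x,z)=\frac{(\omega(P)x)_a(\omega(P)z)_b-(\omega(P)x)_b(\omega(P)z)_a}{\sum_h\omega_h},
$$

and (A4) follows from $\omega(P)z=(\sum_h\omega_h)z$. In case (L), $\Psi_P(x,z)$ is the determinant of $I-\delta P$ with columns $a$ and $b$ replaced by $x$ and $z$. Here (A4) follows by rescaling the rows and columns of the determinant that defines $g$.

We claim that, for $P$ in a dense subset of $\mathcal A_v$, all entries of $P$ are nonzero and $\Psi_P(v,\mathbf 1)\ne0$. These quantities are polynomials on the affine space $\mathcal A_v$, so it suffices to show that none is identically zero.

* Each row of $P-I$ ranges over $\mathcal H^\perp$. No $\mathbf e_k$ lies in $\mathcal H$, because $K\ge3$ and $v$ has distinct entries. So no entry of $P$ is constant on $\mathcal A_v$.
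* In case (F), $\Psi_P(v,\mathbf 1)=(v_a-v_b)\sum_h\omega_h\ne0$.
* In case (L), take $P$ to be the orthogonal projector onto $\mathcal H$. Suppose $(I-\delta P)x\in\mathcal H$ and $x_a=x_b=0$. Then $x\in\mathcal H$, and $v_a\ne v_b$ forces $x=0$. The columns in the determinant $\Psi_P(v,\mathbf 1)$ are therefore independent.

Fix $P$ in this dense subset. As $m$ varies, $R$ ranges over all real matrices. Choose $z^*\in\mathcal H$ with no zero entry and not proportional to $\mathbf 1$. Choose $m$ so that $R\mathbf 1=0$ and $Rz^*=z^*$. At $z=c_1\mathbf 1+c_2z^*$, the right side of (A4) is $c_1c_2\Psi_P(z^*,\mathbf 1)$. This quadratic form has two distinct simple zero lines.

For all nearby $m$, the form still has two distinct real zero lines, spanned by vectors with no zero entry. On these lines $g(P_z,m)=0$, and hence $F(P_z,m)=0$. By (A3), the linear form $\Lambda$ vanishes on two distinct lines of a plane, so it is zero. Thus $F(P,m)=\Lambda(\mathbf 1)=0$ on an open set of $m$, and therefore for all $m$.

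The polynomial $g(P,\cdot)$ is nonzero, as one sees by taking $R\mathbf 1=v$. So $W(P,\cdot)=0$. By continuity, this holds on all of $\mathcal A_v$.

For a general nonconstant $v$, take $v_n\to v$ with distinct entries, and let $\Pi_n$ be the orthogonal projector onto $\operatorname{span}(\mathbf 1,v_n)$. The matrices $I+(P-I)(I-\Pi_n)$ lie in $\mathcal A_{v_n}$ and converge to $P$. This proves (i).

*Part (ii).* On the affine subspace in (ii), every walk from $s_0$ that visits $k$ has $P[\gamma]=0$. So $F$ does not depend on row $k$ there. Replacing that row by $\mathbf e_k'$ gives $P\mathbf e_k=\mathbf e_k$, and part (i) shows that $F=0$.

The polynomial $g$ is not identically zero on this subspace. To see this, take $P=I$ in case (F) and $P=\mathbf 1\mathbf e_{s_0}'$ in case (L). Hence $W=0$ on the subspace. ∎

**Lemma 6.** *Let $K\ge1$ and let $J$ be a proper subset of $[K]$. Let $W$ be a nonzero polynomial on $\mathcal A$. Suppose that $W$ vanishes whenever $Pv=v$ for a nonconstant $v$, and whenever the off-diagonal part of a column $k\in J$ is zero. Then*

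$$
\deg W\ge K-2+\max(|J|,1).
$$

*Proof.* We use induction on $K$. The case $K=1$ is trivial. For $K\ge2$, fix a state $o\notin J$ and a state $k\ne o$, taking $k\in J$ if $J$ is nonempty.

For $j\ne k$, write $u_j=P_{jk}$ and $\rho_j=P_{kj}$, and put $\sigma=\sum_j\rho_j$. Let $Q$ be the matrix on $[K]\setminus\{k\}$ that has unit row sums and the same off-diagonal entries as $P$. Let $W_*(Q,u,\rho)$ be the nonzero part of $W$ of lowest degree $\nu$ in $u$. Then $\deg W\ge\deg W_*$, and $\nu\ge1$ if $J\ne\emptyset$. We first establish three properties of $W_*$.

*(a) $W_*=0$ if $Qv=v$ for a nonconstant $v$.* By continuity, we may assume $\sigma\ne0$. Extend $v$ by $v_k=\sum_l\rho_lv_l/\sigma$. Give $P$ the off-diagonal entries

$$
P_{jk}=\epsilon u_j,\qquad P_{kj}=\rho_j,\qquad P_{jl}=Q_{jl}-\epsilon u_j\rho_l/\sigma .
$$

Then (A1) holds, so $W(P)=0$. Divide by $\epsilon^\nu$ and let $\epsilon\to0$.

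*(b) $W_*=0$ if $\sigma=0$, $\tau(Q)\ne0$ and $\sum_j\tau_j(Q)u_j=0$.* By (4), the vector $\tau(Q)$ spans the left kernel of $Q-I$. So $(Q-I)x=-u$ has a solution. Take $v_j=\epsilon x_j$ for $j\ne k$, take $v_k=1$, and set

$$
P_{jk}=\frac{\epsilon u_j}{1-\epsilon x_j},\qquad P_{kj}=\frac{\rho_j}{1-\epsilon x_j},\qquad P_{jl}=Q_{jl}.
$$

Again (A1) holds, and $v$ is nonconstant for small $\epsilon$. Divide $W(P)=0$ by $\epsilon^\nu$ and let $\epsilon\to0$.

*(c) For $l\in J\setminus\{k\}$, $W_*=0$ if $\rho_l=0$ and the off-diagonal part of column $l$ of $Q$ is zero.* This holds for $W$ at every $u$. It therefore holds for each part of $W$ that is homogeneous in $u$.

*Case 1: $\sigma$ does not divide $W_*$.* Use $\sigma=0$ to eliminate $\rho_o$. The result is a nonzero polynomial of degree at most $\deg W$.

The $\tau_j(Q)$ have no nonconstant common factor, because $\tau_j$ is nonzero and does not involve row $j$. By (b) and Lemma 3, our polynomial is divisible by $\sum_j\tau_j(Q)u_j$, which has degree $K-1$.

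This divisor does not vanish identically on any subspace in (c), since $\tau_o(Q)$ contains the monomial $\prod_{j\ne o,k}Q_{jo}$. So the quotient vanishes on all of those subspaces. Each of its monomials therefore contains a variable from every column $l\in J\setminus\{k\}$. It follows that $\deg W\ge K-1+\max(|J|-1,0)$, as required.

*Case 2: $W_*=\sigma\widetilde W$.* Since $\rho_o$ is unrestricted in (a) and (c), $\widetilde W$ inherits both properties. Expand $\widetilde W$ in $(u,\rho)$ and choose a monomial with nonzero coefficient $W_1(Q)$. Let $n$ be the number of distinct $\rho$ variables in this monomial.

By (a) and (c), $W_1$ satisfies the hypotheses of the lemma on $K-1$ states, with

$$
J_1=\{l\in J\setminus\{k\}:\rho_l\text{ does not occur in the monomial}\}.
$$

Here $o\notin J_1$ and $|J_1|\ge|J|-1-n$. The induction hypothesis gives

$$
\deg W\ge1+\nu+n+(K-3)+\max(|J_1|,1).
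$$

If $J$ is empty, this is at least $K-1$. Otherwise $\nu\ge1$, and it is at least $K-2+|J|$. ∎

*Proof of Theorem 2.* Suppose a nonzero $F\in\mathcal F_T$ vanishes on $\Theta_0$. By Lemma 5, $F=Wg$. View $W$ as a polynomial in $m$, and apply Lemma 6 with $J=[K]\setminus\{s_0\}$ to one of its nonzero coefficients. This shows that $W$ has degree at least $2K-3$ in $P$. By Lemma 4, $F$ then has degree at least $T^*>T$, a contradiction.

It follows that $\Gamma(\Theta_0)$ and $\Gamma(\Theta)$ have the same linear span. Choose $\theta_1,\dots,\theta_n\in\Theta_0$ whose images form a basis of this span, and put

$$
\bar\Gamma=\frac1n\sum_{j=1}^n\Gamma(\theta_j).
$$

At each $\theta_j$, the response is a nonzero linear function of $m$. Moving $m$ gives a continuous path $\theta_j(\varepsilon)$, starting at $\theta_j$, on which $\beta=\varepsilon$. For small $|\varepsilon|$, these points remain in $\Theta$ and their images remain a basis.

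The coordinates of $\bar\Gamma$ in this basis are close to $1/n$, so they are positive. They sum to one because all the vectors involved are probability vectors. Taking them as the population shares of the types $\theta_j(\varepsilon)$ completes the proof. ∎

### A.4 Proof of Theorem 3

Constants below do not depend on $N$, $T$ or the unit. Both $U$ and $V$ are bounded, since $\widehat p_\gamma\in[0,1]$. On the compact set $\{P_{jk}\ge\eta\}$, the response is bounded and $w$ is bounded away from zero.

*Step 1: expansion for one unit.* Let $n_{jk}$ be the transition counts, let $n_j=\sum_kn_{jk}$, and put $\widehat P_{jk}=n_{jk}/n_j$. The sums

$$
n_{jk}-P_{jk}n_j\qquad\text{and}\qquad\sum_t\mathbb 1\{s_{t-1}=j,s_t=k\}(y_t-m_{jk})
$$

are martingales with bounded increments. Every state has conditional probability at least $\eta$ in each period. By Azuma's inequality, both martingales have $L^4$ norm $O(\sqrt T)$, and the event $\mathcal E=\{\min_{j,k}n_{jk}\ge\eta^2T/2\}$ has probability at least $1-Ce^{-cT}$.

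We use Whittle's formula (Whittle, 1955; Billingsley, 1961, Theorem 2.1). For counts with all $n_j>0$ that are compatible with a given initial state and a final state $f$, the number of state sequences is

$$
\frac{\prod_jn_j!}{\prod_{j,k}n_{jk}!}\;\tau_f(\widehat P).
$$

The statistic $\widehat p_\gamma$ is the ratio of two such numbers, where the numerator has the transitions of $\gamma$ removed. On $\mathcal E$, for large $T$, the ratio of the factorial terms is $\widehat P[\gamma]+O(1/T)$. The ratio of the tree polynomials is $1+O(1/T)$.

Thus, on $\mathcal E$, $V$ and $U$ equal the polynomials $w$ and $w\beta$ evaluated at $(\widehat P,\bar y)$, up to $O(1/T)$. Since $w(\widehat P)$ is bounded away from zero on $\mathcal E$, part (b) follows. The martingale bounds also give

$$
\mathbb E(U_i-\beta_iV_i)^4\le C/T^2.\tag{A5}
$$

For bounded $T$, (A5) holds trivially.

*Step 2: variance of the score.* Put $\xi_i=U_i-\beta_wV_i$ and $\sigma_T^2=\mathbb E\xi_i^2$. By Theorem 1, $\mathbb E\xi_i=0$ for every $T\ge T^*$.

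Write $U=\sum_{j,k}A_{jk}\bar y_{jk}$. Given the type and the state sequence, $\xi$ has variance at least $(\eta/T)\sum_{j,k}A_{jk}^2$. Moreover, $\mathbb E[A_{jk}\mid\alpha,s_0]=w\ell_jP_{jk}/\kappa$. Jensen's inequality, Assumption 2 and the law of total variance give

$$
\sigma_T^2\ge c/T+\mathbb E[w_i^2(\beta_i-\beta_w)^2].
$$

If $\beta_i=\beta_w$ almost surely, then (A5) shows that $\sigma_T^2$ is of exact order $1/T$ and that $\mathbb E\xi_i^4/\sigma_T^4$ is bounded. Otherwise $\sigma_T^2$ is bounded away from zero and $\xi_i$ is bounded, so the same ratio is again bounded.

*Step 3: conclusion.* Along any sequence $T\ge T^*$, Lyapunov's theorem and Chebyshev's inequality yield

$$
\frac{\sum_i\xi_i}{\sigma_T\sqrt N}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\sum_i\xi_i^2}{N\sigma_T^2}\xrightarrow{p}1,\qquad
\frac1N\sum_iV_i\xrightarrow{p}\mathbb E w_i>0 .
$$

Hence $\widehat\beta-\beta_w=\sum_i\xi_i/\sum_iV_i=O_p(\sigma_T/\sqrt N)$. Since $V_i$ is bounded, replacing $\xi_i$ by $U_i-\widehat\beta V_i$ changes $(\sum_i\xi_i^2)^{1/2}$ by $O_p(\sigma_T)$. This is negligible relative to $\sigma_T\sqrt N$, and part (a) follows. ∎

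## Appendix B. Extensions for Alternative Specifications

Assumption 1 is maintained throughout. Call a weight $w$ *attainable* if some statistics $U$ and $V$ have conditional means $w\beta$ and $w$.

### B.1 Lags and Impossible Transitions

If the state contains several lags, some transitions have probability zero, and the weight (5) may vanish. A longer panel removes this problem.

**Proposition B1.** *For targets (F) and (L), if $T\ge K^2-1+d$, there is an attainable weight that is positive for every irreducible $P$. The pattern of zeros may be unknown and may differ across units.*

*Proof.* Sum the statistics of Theorem 1 over all skeletons with $L\le K(K-1)$. In an irreducible chain, any two states are joined by a walk of positive probability and length at most $K-1$. One such walk supplies $\gamma_1$. Joining $K-1$ of them supplies a walk $\gamma_2$ that visits all states and ends at $b$. So at least one term in the summed weight is positive. ∎

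### B.2 Nearly Equal Weights

Let $\gamma^\circ$ be a cycle through all $K$ states, and set $\phi=2^{1-K}P[\gamma^\circ]\tau_a\tau_b\kappa$. For positive $P$ we have $0<\phi\le1$, because $\tau_k\le1$ and $\kappa\le2^{K-1}$.

**Proposition B2.** *Consider a target of kind (F) or (L).*

*(a) If $n\ge1$ and $T\ge4Kn+d$, the weight $1-(1-\phi)^n$ is attainable from every initial state.*

*(b) If $K\ge3$, then for every $T$ there are two observationally equivalent populations with positive transition probabilities and different values of $\mathbb E[\beta_i]$.*

*Proof.* (a) Write $\tau_a=\operatorname{adj}(I-P)_{s_0a}$. Its walks take the role of $\gamma_1$ in Lemma 2, with $\gamma_2=\gamma^\circ$ and $r=b$. For admissible $f$, this expresses $P[\gamma^\circ]\tau_a\tau_bf$ through walks from $s_0$ of length at most $3K-2+\deg f$.

Next, $\phi$ is a combination of products of closed walks, of degree at most $4K-2$. Indeed, $\tau_k=\operatorname{adj}(I-P)_{kk}$, and $\kappa$ equals $1$, $\det(I-\delta P)/(1-\delta)$ or $\sum_k\tau_k$, according to the target. Multiplication by $2^{1-K}\sum_{j=0}^{n-1}(1-\phi)^j$ therefore preserves admissibility.

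Apply this multiplier to $\kappa$ and to each $\ell_jP_{jk}$, and argue as in Theorem 1. The resulting weight is $\phi\sum_{j=0}^{n-1}(1-\phi)^j=1-(1-\phi)^n$. The walks have length at most $3K-2+d+(n-1)(4K-2)\le4Kn+d$.

(b) Suppose not. Then every finitely supported signed measure on $\Theta$ that annihilates $\Gamma$ also annihilates $\beta$, so $\beta\in\mathcal F_T$. Lemma 5 gives $\beta=Wg$, that is, $W\kappa=1$ identically. This contradicts $W(I,\cdot)=0$. ∎

Part (a) concerns identification. We make no claim about the variance of these statistics when $n$ grows with the sample.

### B.3 Counterfactual Policies

Identification at a finite $T$ extends beyond impulse responses. For example, mean outcomes under a sustained intervention, or under a different rule for the treatment, are typically rational in $P$ and linear in $m$.

**Proposition B3.** *Let $\beta=\sum_{j,k}q_{jk}(P)m_{jk}/q_0(P)$, where all the $q$'s are polynomials of degree at most $D$ and $q_0\ne0$ on positive stochastic matrices. Suppose all transition probabilities are positive. If $T\ge K^2+2D(K^2-K+1)$, a strictly positive weight is attainable.*

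*Proof.* The product $\prod_{j,k}P_{jk}$ is the probability of an Euler circuit from $s_0$ that uses every transition once. Let $f$ be any monomial of degree at most $2D$. In $f\prod_j\tau_j^{2D}$, pair each factor $P_{jk}$ of $f$ with one copy of $\tau_j=\operatorname{adj}(I-P)_{kj}$. Write the unused copies as $\operatorname{adj}(I-P)_{jj}$.

By Lemma 1, the result is a combination of products of closed walks. These can be inserted into the Euler circuit, giving walks of length at most $K^2+2D+2DK(K-1)$. Apply this to the monomials of $q_0^2$ and $q_0q_{jk}$. The proof of Theorem 1 then delivers the positive weight

$$
w=q_0^2\prod_{j,k}P_{jk}\prod_j\tau_j^{2D}.\qquad∎
$$
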